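\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf On concave duality principles for the full Ginzburg-Landau system: exponential convergence and generic exactness at finite degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the three-dimensional Ginzburg-Landau energy $J$, with unknown magnetic potential, for a connected Lipschitz sample inside a bounded convex region. Without discretizing, we define concave dual problems whose variables are polynomial functionals of degree at most $k$. For all parameters and applied fields, the duality gap decays exponentially in $k$, both for the global minimum and at each local minimizer. The gap is zero for a finite $k$ if the critical points involved are isolated up to gauge, however degenerate they may be. If the minimizers are non-degenerate up to gauge, the gap is zero for a finite $k$ and the dual supremum is attained. For an open dense set of $C^1$ applied fields, the global minimizers are non-degenerate and $J=\min J+\|P\|^2/(1+\|Q\|^2)$, where $P$ and $Q$ are polynomial maps into Hilbert spaces.
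\end{abstract}

\section{Introduction}

Our aim is to express the least energy of a superconductor as the value of a concave maximization problem.

Throughout, the sample $\Omega\subset\R^3$ is a bounded connected Lipschitz open set, and $\Omega_1\supset\overline\Omega$ is bounded, open and convex. The energy of an order parameter $\phi\in W^{1,2}(\Omega;\mathbb C)$ and a magnetic potential $\A\in W^{1,2}(\Omega_1;\R^3)$ is
\begin{equation}\label{GL}
J(\phi,\A)=\frac\gamma2\int_\Omega|\nabla\phi-i\rho\A\phi|^2dx+\frac\alpha2\int_\Omega(|\phi|^2-\beta)^2dx+\frac1{8\pi}\int_{\Omega_1}|\curl\A-\B_0|^2dx,
\end{equation}
where $\alpha,\beta,\gamma,\rho>0$ and $\B_0\in L^2(\Omega_1;\R^3)$ is the applied field.

Two classical sources for duality in non-convex problems are the complementary energy principle of Bielski and Telega \cite{BT}, which needs a positive definiteness condition at the critical point, and the principle of Toland \cite{To} for differences of convex functionals. Botelho \cite[Theorem 4.1]{Bo} combined them for \eqref{GL}. His theorem states that the energy of a critical point $(\phi_0,\A_0)$ with $\delta^2J>0$ is a local inf-sup value of a dual functional, with $\A=\A_0$ held fixed. (By gauge invariance, the hypothesis has to be read modulo gauge directions.) A sufficient optimality criterion for the full system appears in \cite{Bo18}. Further formulations without magnetic field, some of which penalize the squared Euler-Lagrange residual, appear in \cite{Bo21}. The simplest convex relaxations cannot be expected to be exact in general; see Seiringer \cite{Se} for the related rotating Gross-Pitaevskii energy.

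Here we let the multipliers depend polynomially on the pair $(\phi,\A)$. For each degree $k$, this gives the problem of maximizing an affine functional on a convex set. Each feasible point of the global dual yields a lower bound for $\min J$. We prove the following.

\begin{enumerate}
\item For all data, the gap is at most $C\exp(-\kappa k)$. This holds for the global minimum and for every local minimizer, with no second order hypothesis.
\item The gap vanishes for a finite $k$ when the critical points in the region considered are isolated up to gauge. This covers every local minimizer that is strict up to gauge, even a degenerate one.
\item When the minimizers are non-degenerate up to gauge, the gap vanishes for a finite $k$ and the dual problem has a solution.
\item For an open dense set of applied fields of class $C^1$, the global minimizers are non-degenerate, and there are polynomial maps $P,Q$ into Hilbert spaces such that, in the London gauge,
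\begin{equation}\label{bog}
J(u)=\min J+\frac{\|P(u)\|^2}{1+\|Q(u)\|^2}\qquad\text{for all }u=(\phi,\A).
\end{equation}
\end{enumerate}

The precise statements are Theorem \ref{main}, Corollary \ref{cor} and Theorem \ref{generic}. Like Bogomolny's identity \cite{Bg} for the planar model at critical coupling, \eqref{bog} exhibits the minimum by completing squares. It is not explicit, but it places no restriction on the coupling. For comparison, Section \ref{infsup} derives the inf-sup formula of \cite{Bo} without the hypothesis $\delta^2J>0$.

The form of the dual is borrowed from finite-dimensional polynomial optimization. The sum-of-squares hierarchy is that of Lasserre \cite{La}. The gradient constraint, and the passage from a nilpotent element to finite convergence, come from Nie, Demmel and Sturmfels \cite{NDS}. Exactness under second order conditions is due to Scheiderer, Marshall and Nie \cite{Sch,Ma,Ni}, and Bach and Rudi \cite{BR} obtained exponential rates for trigonometric polynomials under conditions of that type.

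For integral functionals, the closest works are \cite{FF} and \cite{HR}. Fantuzzi and Fuentes \cite{FF} prove convergence to a unique minimizer as the degree grows and a finite element mesh is refined. Henrion and Rudi \cite{HR} prove convergence on Sobolev balls as both the degree and the number of Fourier modes grow. In \cite{HKKS}, the absence of a relaxation gap is proved for elastic energies that are convex in the Cauchy-Green tensor. We know of no earlier result giving exactness at finite degree, or an exponential rate, for \eqref{GL} with general data. The difficulty is that truncating the modes leaves an error, so an exact identity must involve all of them.

The constants and the degree of exactness depend on the data, and we do not estimate them. For continuous families of gauge-inequivalent minimizers we prove only the exponential bound.

\section{A first description of the dual problems}

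This section fixes the gauge, records the structure of $J$ and defines the duals.

Let $V$ be the space of $\A\in W^{1,2}(\Omega_1;\R^3)$ with $\operatorname{div}\A=0$ in $\Omega_1$ and $\A\cdot\mathbf n=0$ on $\partial\Omega_1$. Since $\Omega_1$ is convex, $\|\curl\A\|_2$ is an equivalent norm on $V$, and
\begin{equation}\label{hodge}
W^{1,2}(\Omega_1;\R^3)=V+\nabla W^{2,2}(\Omega_1);
\end{equation}
see \cite{ABDG}. By gauge invariance, we may therefore work in the real Hilbert space
\[
U=W^{1,2}(\Omega;\mathbb C)\times V,\qquad \|u\|^2=\gamma\|\nabla\phi\|_2^2+\|\phi\|_2^2+\frac1{4\pi}\|\curl\A\|_2^2 .
\]
We write $J'$ and $J''$ for the gradient and the Hessian in $U$, and $\otimes$ for the Hilbert tensor product.

\begin{lem}\label{mult}
Pointwise multiplication extends to a compact linear operator from $W^{1,2}(\Omega)\otimes W^{1,2}(\Omega)$ to $L^2(\Omega)$.
\end{lem}

\begin{proof}
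An extension operator reduces the claim to a three-dimensional torus. Put $a_p=(1+|p|^2)^{-1}$ for $p\in\mathbb Z^3$. A tensor with Fourier coefficients $F_{pq}$ has squared norm $\sum|F_{pq}|^2/(a_pa_q)$. The $l$-th coefficient of its image satisfies
\[
\Big|\sum_{p+q=l}F_{pq}\Big|^2\le(a*a)_l\sum_{p+q=l}\frac{|F_{pq}|^2}{a_pa_q}.
\]
As $a\in\ell^2(\mathbb Z^3)$, the sequence $a*a$ is bounded and tends to zero. So the operator is bounded and is the norm limit of its truncations to $|l|\le n$.
\end{proof}

We have $J=\frac12\|\Lambda\|^2$, where $\Lambda$ is the $L^2$-valued map
\begin{align*}
\Lambda(u)&=\Big(\sqrt\gamma\,(\nabla\phi-i\rho\A\phi),\ \sqrt\alpha\,(|\phi|^2-\beta),\ \frac{\curl\A-\B_0}{\sqrt{4\pi}}\Big)\\
&=\Lambda_0+\Lambda_1u+\Lambda_2(u\otimes u).
\end{align*}
We take $\Lambda_2$ symmetric. It is compact by Lemma \ref{mult}, and $K_0=I-\Lambda_1^*\Lambda_1$ is compact by Rellich's theorem. Hence $W=J-\frac12\|u\|^2$ is sequentially weakly continuous. Direct computation gives
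\begin{gather}
\langle W'(v),y\rangle=\langle\Lambda_1^*\Lambda_0-K_0v+\Lambda_1^*\Lambda_2(v\otimes v),y\rangle+2\langle\Lambda(v),\Lambda_2(v\otimes y)\rangle,\label{W}\\
J(v+y)=J(v)+\langle J'(v),y\rangle+\langle\Lambda(v),\Lambda_2(y\otimes y)\rangle+\tfrac12\|\Lambda(v+y)-\Lambda(v)\|^2.\label{taylor}
\end{gather}
In particular, $J''(v)-I$ is compact for every $v$.

The remaining gauge transformations are the isometries $\omega\cdot u=(\omega\phi,\A)$, with $\omega\in\mathbb C$ and $|\omega|=1$. The words \emph{orbit} and \emph{invariant} refer to this action. A critical orbit is \emph{isolated} if some neighborhood of it contains no other critical point. A critical point $z=(\phi_0,\A_0)$ is \emph{non-degenerate} if $\ker J''(z)=\R(i\phi_0,0)$.

For any $z=(\phi_0,\A_0)\in U$, put $t_z(u)=\|u-z\|^2$. If $\phi_0=0$, put $d_z=t_z$. Otherwise, let $(\zeta\phi_0,0)$, with $\zeta=\zeta(u)\in\mathbb C$, be the orthogonal projection of $u$ on $\mathbb C\phi_0\times\{0\}$, and put
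\[
d_z(u)=\|u-(\zeta\phi_0,\A_0)\|^2+(|\zeta|^2-1)^2 .
\]
The function $d_z$ is invariant. The sets $\{d_z\le r\}$, $r>0$, form a basis of neighborhoods of the orbit of $z$.

A \emph{polynomial} is a finite sum of maps $u\mapsto M(u,\dots,u)$, where $M$ is a bounded $j$-linear map ($j\ge0$) from $U^j$ into a real Hilbert space. It is \emph{tame} if each $M$ can be chosen so that
\[
\|M(v_1,\dots,v_j)\|^2+\|\tilde M(v_1,\dots,v_j)\|^2=C\|v_1\|^2\cdots\|v_j\|^2
\]
for some constant $C$ and some bounded $j$-linear map $\tilde M$ into a Hilbert space. Let
\[
\Sigma=\{\|P\|^2: P\text{ is a polynomial}\},\qquad e(u)=\|J'(u)\|^2 .
\]
Direct sums and tensor products show that $\Sigma$ is closed under addition and multiplication.

A \emph{localizer} is an invariant real tame polynomial $b$ such that $R^2-\|u\|^2\in\Sigma+b\Sigma$ for some $R$. We shall use $b=c-J$ for global minimization and $b=r-d_z$ for local minimization (see Lemma \ref{loc}). The primal value is
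\[
m=\inf_ZJ,\qquad Z=\{u\in U: b(u)\ge0,\ J'(u)=0\},
\]
and we assume $Z\neq\emptyset$.

The dual variables are triples $v^*=(\sigma_0,\sigma_1,\tau)$, with $\sigma_0,\sigma_1\in\Sigma$ and $\tau$ a real polynomial. Let $A_k^*$ be the set of triples for which $\sigma_0$, $b\sigma_1$ and $\tau e$ have degree at most $k$ and
\[
J-\sigma_0-b\sigma_1-\tau e\quad\text{is constant on }U.
\]
Call this constant $J^*(v^*)$, and define
\[
m_k=\sup_{v^*\in A_k^*}J^*(v^*).
\]
The set $A_k^*$ is convex and $J^*$ is affine. Since an element of $\Sigma$ is a positive semidefinite quadratic form in $(1,u,u\otimes u,\dots)$, this is an infinite-dimensional semidefinite program. Evaluation on $Z$ gives $m_k\le m$. Also $m_k\ge0$ for $k\ge4$, because $J\in\Sigma$.

\section{Some auxiliary results on sums of squares}

Let $\mathcal C_k$ be the set of sums $\sigma_0+b\sigma_1+\tau e$ as above whose three terms have degree at most $k$. We write $p\preceq_kq$ if $q-p\in\mathcal C_k$, and $p\preceq q$ if this holds for some $k$. Thus $m_k=\sup\{\lambda:\lambda\preceq_kJ\}$, and $p\preceq q$ implies $p\le q$ on $Z$.

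To obtain \eqref{bog} we also consider the \emph{reduced case}, in which $b=\min_UJ-J$ and $\tau=0$ is imposed in the definition of $\mathcal C_k$. Then $Z=\{b\ge0\}$. All results of this section hold in both cases.

We shall use the following rules, often without comment.

\begin{itemize}
\item[(R1)] $\mathcal C_k$ is a convex cone and $\mathcal C_k\mathcal C_l\subset\mathcal C_{k+l}$. So inequalities between elements $\succeq0$ can be multiplied, and the degrees add. Also, $\pm p\preceq p_1$ and $\pm q\preceq q_1$ imply $\pm pq\preceq p_1q_1$.

\item[(R2)] If polynomials are substituted in an inequality between bounded quadratic forms on a Hilbert space, the difference of the two sides lies in $\Sigma$. Indeed, a non-negative operator has a square root. This covers Young's inequality and $\|LP\|^2\preceq\|L\|^2\|P\|^2$ for bounded linear $L$. In particular, $p^2\preceq\eta^2$ with a constant $\eta>0$ implies $\pm p\preceq\eta$.

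\item[(R3)] A polynomial $f(s)$ that is non-negative on $\R$ is a sum of squares. If $f\ge0$ on $[0,T]$, then $f=f_0+s(T-s)f_1$, where $f_0,f_1$ are sums of squares of degree at most $1+\deg f$ (the Markov-Luk\'acs theorem). In the latter case, $0\preceq t\preceq T$ implies $0\preceq_{C(1+\deg f)}f(t)$, with $C$ independent of $f$.
\end{itemize}

Tameness is preserved by sums, bounded linear maps, tensor products and translations of $u$. It is also preserved by the contraction $(X,y)\mapsto Xy$ of $X\in E\otimes F$ with $y\in F$, and hence by inner products. This follows from Lagrange's identity
\[
\|X\|^2\|y\|^2-\|Xy\|^2=\tfrac12\|X\otimes y-\mathsf s(X\otimes y)\|^2,
\]
where $\mathsf s$ exchanges the two factors $F$. Consequently $J$, $J'(u)=\Lambda_1^*\Lambda(u)+2(\Lambda_2^*\Lambda(u))u$, $e$, $t_z$ and $d_z$ are tame, and the real tame polynomials form a ring $\mathcal T$.

If $P$ is tame, there are $C,j$ such that, for all $U$-valued polynomials $v,w$ and with $\theta=\|v\|^2+\|w\|^2$,
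\begin{equation}\label{lip}
\|P(v)\|^2\preceq C(1+\|v\|^2)^j,\qquad \|P(v)-P(w)\|^2\preceq C(1+\theta)^j\|v-w\|^2,
\end{equation}
and both differences lie in $\Sigma$. For the second inequality, change the arguments of each $M$ one at a time. If $P$ has only quadratic and cubic terms, $(1+\theta)^j$ may be replaced by $\theta+\theta^2$. When $b$ is a localizer, \eqref{lip} gives $\|P\|^2\preceq C$ for each tame $P$.

\begin{lem}\label{loc}
For $c,r\ge0$ and $z\in U$, the polynomials $c-J$ and $r-d_z$ are localizers.
\end{lem}

\begin{proof}
Here $\preceq$ refers to $\Sigma+b\Sigma$. Let $b=c-J$. Each of the three terms of $J$ is $\preceq c$, so $\|\curl\A\|_2^2\preceq C$ and $\||\phi|^2\|_2^2\preceq C$. By Lemma \ref{mult},
\[
\||\A|^2\|_{L^2(\Omega)}^2\preceq C\|\curl\A\|_2^4\preceq C .
\]
Young's inequality now gives $\|\A\phi\|_2^2=\langle|\A|^2,|\phi|^2\rangle\preceq C$ and $\|\phi\|_2^2=\langle1,|\phi|^2\rangle\preceq C$. Finally,
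\[
\|\nabla\phi\|_2^2\preceq2\|\nabla\phi-i\rho\A\phi\|_2^2+2\rho^2\|\A\phi\|_2^2\preceq C.
\]

For $b=r-d_z$, use $|\zeta|^2\preceq2+(|\zeta|^2-1)^2$ to get $\|u\|^2\preceq C(1+d_z)\preceq C(1+r)$.
\end{proof}

In particular, the sublevel sets of $J$ are bounded. As $J=\frac12\|u\|^2+W$, every minimizing sequence has a subsequence converging in norm to a global minimizer.

We recall Schm\"udgen's theorem \cite{Sm}. If $g_1,\dots,g_l$ are polynomials on $\R^n$ and $\{g_1\ge0,\dots,g_l\ge0\}$ is compact, then a polynomial that is positive on this set is a finite sum of terms, each equal to a square times a (possibly empty) product of the $g_i$.

\begin{lem}\label{pos}
The set $Z$ is compact. If $p\in\mathcal T$ is positive on $Z$, then $p\succeq0$.
\end{lem}

\begin{proof}
Let $\Pi_n$ be finite rank orthogonal projections increasing to $I$, and let $Q_n=I-\Pi_n$. We first find $\varepsilon_n\to0$ such that
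\begin{equation}\label{tail}
\|Q_nu\|^2\preceq\varepsilon_n .
\end{equation}
Put $y=Q_nu$ and $v_s=\Pi_nu+sy$ for $0\le s\le1$, so that $\|y\|^2,\|v_s\|^2\preceq R^2$. By compactness, the norms of $Q_n\Lambda_1^*\Lambda_0$, $Q_nK_0$, $Q_n\Lambda_1^*\Lambda_2$ and $\Lambda_2(I\otimes Q_n)$ tend to zero. So \eqref{W} gives
\[
\pm\langle W'(v_s),y\rangle\preceq\eta_n,\qquad 0<\eta_n\to0 .
\]
When $\tau$ is allowed we have $e\preceq0$, and \eqref{tail} follows from
\[
\|y\|^2=\langle J'(u),y\rangle-\langle W'(u),y\rangle\preceq\tfrac12e+\tfrac12\|y\|^2+\eta_n .
\]
In the reduced case, note that $\langle W'(v_s),y\rangle$ is cubic in $s$. Simpson's rule is exact for its integral over $[0,1]$, so $W(u)-W(\Pi_nu)\succeq-\eta_n$. Schm\"udgen's theorem on the ball of radius $R$ in $\Pi_nU$ gives $J(\Pi_nu)\succeq m-\eta_n$. Hence
\[
m\succeq J(u)=J(\Pi_nu)+\tfrac12\|y\|^2+W(u)-W(\Pi_nu)\succeq m+\tfrac12\|y\|^2-2\eta_n,
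\]
which again gives \eqref{tail}.

The set $Z$ is closed and bounded, and by \eqref{tail} its tails are uniformly small. So it is compact.

By \eqref{lip} and \eqref{tail}, there are $\delta_n\to0$ with $\pm(q(u)-q(\Pi_nu))\preceq\delta_n$ for $q=p,b,e$. Define $Z_n\subset\Pi_nU$ by
\[
\|x\|^2\le R^2,\qquad\|Q_jx\|^2\le\varepsilon_j\ \ (j\le n),\qquad b(x)\ge-\delta_n,\qquad e(x)\le\delta_n,
\]
omitting the last condition in the reduced case. All these inequalities hold in the sense of $\preceq$ for $x=\Pi_nu$. A sequence $x_n\in Z_n$ is precompact and its limit points lie in $Z$. Therefore $p>\delta_n$ on $Z_n$ for large $n$. Schm\"udgen's theorem gives $p(\Pi_nu)\succeq\delta_n$, and thus $p\succeq0$.
\end{proof}

The next lemma deals with the phase symmetry.

\begin{lem}\label{orb}
Let $z=(\phi_0,\A_0)\in Z$.
\begin{itemize}
\item[(a)] Let $p\succeq0$ be invariant, and suppose $p\preceq_k\sum_{j=1}^na_jt_z^j$ with constants $a_j\ge0$. Then $p\preceq C\sum_{j=1}^na_jd_z^j$, where $C$ may depend on $k,n,z$ but not on $p$ or the $a_j$.
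\item[(b)] $\pm(J-J(z))\preceq Cd_z$.
\item[(c)] If $z$ is non-degenerate, then $d_z\preceq Cd_z^2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We may assume $\phi_0\ne0$. Put
\[
D_\pm=|1\pm\zeta|^2,\qquad\omega_\pm=\pm(1\pm\zeta)^2/D_\pm .
\]
Where $D_\pm\ne0$, we have $|\omega_\pm|=1$ and $D_\pm|\omega_\pm-\zeta|^2=(|\zeta|^2-1)^2$. By orthogonality,
\[
T_\pm:=D_\pm\,t_z(\bar\omega_\pm\cdot u)=D_\pm\|u-(\zeta\phi_0,\A_0)\|^2+\|(\phi_0,0)\|^2(|\zeta|^2-1)^2 .
\]
So $T_\pm\in\Sigma$ and $T_\pm\preceq Cd_z$.

Fix an even $l\ge\max(k,n)$. In the identity $\sum a_jt_z^j-p=\sigma_0+b\sigma_1+\tau e$, replace $u$ by $\bar\omega_\pm\cdot u$ and multiply by $D_\pm^l$. The substitution leaves $p,b,e$ unchanged. If $P$ has degree at most $j$, then $D_\pm^jP(\bar\omega_\pm\cdot u)$ is a polynomial. Hence $D_\pm^l\sigma_i(\bar\omega_\pm\cdot u)\in\Sigma$, and $D_\pm^l\tau(\bar\omega_\pm\cdot u)$ is a polynomial. The resulting identity extends to all of $U$ by continuity, so
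\[
D_\pm^lp\preceq\sum a_jD_\pm^{l-j}T_\pm^j\preceq C\sum a_jd_z^j .
\]
Since $D_\pm=1+|\zeta|^2\pm2\re\zeta$, the binomial formula gives $D_+^l+D_-^l-2\in\Sigma$. Add the two inequalities and use $p\succeq0$.

(b) Suppose $\phi_0\ne0$, and apply \eqref{taylor} with $v=(\zeta\phi_0,\A_0)$ and $y=u-v$. The function $J(v)$ is quadratic in $|\zeta|^2$ and stationary at $|\zeta|^2=1$. So $J(v)-J(z)$ is a constant multiple of $(|\zeta|^2-1)^2$. Next, $J'(v)$ is a polynomial in $(\re\zeta,\im\zeta)$ that vanishes on the unit circle, so it is divisible by $|\zeta|^2-1$. Young's inequality gives $\pm\langle J'(v),y\rangle\preceq Cd_z$.

The last two terms of \eqref{taylor} are $\langle(\Lambda_2^*\Lambda(v))y,y\rangle$ and $\frac12\|\Lambda(u)-\Lambda(v)\|^2$. By Lagrange's identity, Young's inequality and \eqref{lip}, each of them, with either sign, is $\preceq C\|y\|^2$. If $\phi_0=0$, take $v=z$.

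(c) Write $h=u-z$, $t=t_z$ and $H=J''(z)$. If $\phi_0\neq0$, then $\zeta(u)=1+\zeta(h)$, and so $d_z\preceq_42\|\Gamma h\|^2+Ct^2$ with
\[
\Gamma h=\big(h-(\zeta(h)\phi_0,0),\,2\re\zeta(h)\big).
\]
If $\phi_0=0$, take $\Gamma=I$. In both cases $\Gamma$ vanishes on $\ker H$, and $H$ has closed range. Hence
\[
d_z\preceq_4C\|Hh\|^2+Ct^2 .
\]
When $\tau$ is allowed, $\|Hh\|^2\preceq2e+2\|J'(u)-Hh\|^2\preceq Ct^2$, and (a) gives the claim.

In the reduced case $z$ is a global minimizer, so $H\ge0$ and $\|Hh\|^2\preceq_2\|H\|\langle Hh,h\rangle$. By \eqref{taylor}, for $0<\varepsilon\le1$,
\[
\langle Hh,h\rangle=-2b-2\langle\Lambda'(z)h,\Lambda_2(h\otimes h)\rangle-\|\Lambda_2(h\otimes h)\|^2\preceq_4\varepsilon t+C\varepsilon^{-1}t^2 .
\]
Part (a) gives $d_z\preceq C\varepsilon d_z+C\varepsilon^{-1}d_z^2$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon\le1/2$.
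\end{proof}

\section{An estimate at an arbitrary critical point}

We now turn to critical points that may be degenerate and non-isolated. The multiplier $\tau$ is allowed throughout this section. The reduction to an analytic problem on the kernel of the Hessian is standard, as in Simon \cite{Si}. What we need in addition is to carry it out inside the cones $\mathcal C_k$, with linear control of the degree.

We use two facts about real analytic germs at $0\in\R^l$.
\begin{itemize}
\item A germ is constant on its critical set near $0$. This follows from the gradient inequality of \L ojasiewicz \cite{Lo}.
\item If a germ $f$ vanishes on the real zero set of a vector-valued germ $G$, then $f^{2\nu}+|s|^2=\langle a,G\rangle$ for some $\nu\ge1$ and some analytic germs $s,a$ with values in finite-dimensional spaces. This is Risler's Nullstellensatz \cite{Ri}.
\end{itemize}

\begin{prop}\label{local}
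Let $z$ be a critical point of $J$. Then $J=J(z)$ at all critical points near $z$. Moreover, if $p\in\mathcal T$ vanishes at all critical points near $z$, there are an even $N\ge2$ and a constant $C$ such that
\[
p^N\preceq_{Cn}(Ct_z)^n\qquad\text{for all }n\ge1 .
\]
\end{prop}

\begin{proof}
Put $h=u-z$ and $t=t_z$, and fix $T\ge1$ with $t\preceq T$. Constants are independent of $n$.

\emph{Step 1: reduction.} Let $\Pi$ be the orthogonal projection on the finite-dimensional space $\mathcal K=\ker J''(z)$. Write
\[
\Psi(h):=J'(z+h)+\Pi h=Sh+B(h),
\]
where $S=J''(z)+\Pi$ is invertible and $B$ is tame, with only quadratic and cubic terms. By the analytic inverse function theorem, $w(x)=\Psi^{-1}(x)$ is analytic for small $x\in\mathcal K$. Put
\[
G(x)=J'(z+w(x))=x-\Pi w(x)\in\mathcal K .
\]
The critical points near $z$ are exactly the points $z+w(x)$ with $G(x)=0$. Such an $x$ is critical for $J(z+w(\cdot))$, which proves the first assertion. By Risler's theorem,
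\begin{equation}\label{risler}
p(z+w(x))^{2\nu}+|s(x)|^2=\langle a(x),J'(z+w(x))\rangle
\end{equation}
near $0$. This is trivially true if $\mathcal K=\{0\}$. Let $w_n,s_n,a_n$ be the Taylor polynomials of degree $n$ of $w,s,a$. From now on $x=\Pi h$, so they are polynomials in $u$.

\emph{Step 2: two classes of sequences.} Let $P_n$ be polynomials of degree $O(n)$. Call $(P_n)$ \emph{moderate} if $\|P_n\|^2\preceq_{Cn}C^n$ for some $C$, and \emph{negligible} if $\|P_n\|^2\preceq_{Cn}(Ct)^n$ for some $C$. Both classes are closed under sums. The inner product of a moderate and a negligible sequence is negligible. By \eqref{lip}, if $v_n,v_n'$ are moderate and $v_n-v_n'$ is negligible, then $P(v_n)-P(v_n')$ is negligible for every tame $P$.

In orthonormal coordinates on $\mathcal K$, set $[P]=\sum\|c_\mu\|$ for $P=\sum c_\mu x^\mu$. By (R2),
\begin{equation}\label{coef}
\|P\|^2\preceq[P]\sum\|c_\mu\|x^{2\mu}\preceq[P]\sum\|c_\mu\|t^{|\mu|},
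\end{equation}
with differences in $\Sigma$. So polynomials $P_n(x)$ of degree $O(n)$ with $[P_n]\le C^n$ are moderate. They are negligible if, in addition, they have no terms of degree less than $n$.

By Cauchy's estimates, the bound $[P_n]\le C^n$ holds for $w_n,s_n,a_n$. It persists under products and under substitution in a fixed polynomial. Thus $w_n,s_n,a_n$ are moderate, while
\[
r_n=\Psi(w_n)-x\quad\text{and}\quad F_n=p(z+w_n)^{2\nu}+|s_n|^2-\langle a_n,J'(z+w_n)\rangle
\]
are negligible, the latter by \eqref{risler}.

\emph{Step 3: $h-w_n$ is negligible.} Let $\theta_n=t+\|w_n\|^2$. Apply \eqref{coef} to the homogeneous parts of $w_n$, and use $\|\sum_{j\ge1}P_j\|^2\preceq\sum2^j\|P_j\|^2$. This gives $\theta_n\preceq_{2n}q_n(t)$, where $q_n(\xi)=\sum_{j=1}^n(C_1\xi)^j$. We claim that
\[
q_n(\xi)+q_n(\xi)^2\le C_2\xi+(C_2\xi)^n\qquad(0\le\xi\le T).
\]
Indeed, if $C_1\xi\le1/2$ the left side is at most $4C_1\xi$. Otherwise it is at most $C^n\le(2CC_1\xi)^n$. By (R3),
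\begin{equation}\label{theta}
\theta_n+\theta_n^2\preceq_{Cn}C_2t+(C_2t)^n .
\end{equation}

Subtracting $\Psi(w_n)=x+r_n$ from $\Psi(h)=J'(u)+x$, we find
\[
S(h-w_n)=J'(u)-r_n-\big(B(h)-B(w_n)\big).
\]
The constant sequence $J'(u)$ is negligible, because $e\preceq_60$. Put $X_n=\|h-w_n\|^2$, so that $X_n\preceq_{Cn}C^n$. From \eqref{lip} for $B$ and from \eqref{theta},
\[
X_n\preceq_{Cn}(Ct)^n+C(\theta_n+\theta_n^2)X_n\preceq_{Cn}C_3tX_n+(C_3t)^n .
\]
Multiply by $\sum_{j=0}^{n-1}(C_3t)^j$, which adds less than $2n$ to the degree. The terms containing $X_n$ telescope, and
\[
X_n\preceq_{Cn}(C_3t)^n\Big(X_n+\sum_{j=0}^{n-1}(C_3t)^j\Big)\preceq_{Cn}(Ct)^n .
\]

\emph{Step 4: conclusion.} By Steps 2 and 3, the sequences $p(u)^{2\nu}-p(z+w_n)^{2\nu}$ and $J'(z+w_n)$ are negligible. Since $F_n$ is negligible, so is $p^{2\nu}+|s_n|^2$. Its square exceeds $p^{4\nu}$ by an element of $\Sigma$, so we may take $N=4\nu$.
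\end{proof}

\section{The main duality principle}

We can now compare the primal and dual values.

\begin{thm}\label{main}
Let $\Omega\subset\R^3$ be a bounded connected Lipschitz open set whose closure lies in a bounded convex open set $\Omega_1$. Let $J:U\to\R$ be given by \eqref{GL}, with $\alpha,\beta,\gamma,\rho>0$ and $\B_0\in L^2(\Omega_1;\R^3)$. Let $b$ be a localizer with $Z\ne\emptyset$, and let $m=\min_ZJ$. Then the following hold.
\begin{itemize}
\item[(i)] There are $C,\kappa>0$, depending on the data and on $b$, such that
\[
0\le m-\sup_{v^*\in A_k^*}J^*(v^*)\le C\exp(-\kappa k)\qquad\text{for all }k\ge4 .
\]
\item[(ii)] If every orbit in $Z$ is isolated, then $m=\sup_{A_k^*}J^*$ for all large $k$.
\item[(iii)] If every minimizer of $J$ on $Z$ is non-degenerate, then $m=\max_{A_k^*}J^*$ for all large $k$.
\item[(iv)] If every global minimizer of $J$ is non-degenerate, there are polynomials $P,Q$ for which \eqref{bog} holds on $U$.
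\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{pos} and Proposition \ref{local}, $J$ takes finitely many values on $Z$. Let $q$ be the monic polynomial having these values as simple roots, and put $p=q(J)$. The least root is $m$, so $|q(s)|\ge c_0(m-s)$ for $s\le m$, with $c_0>0$. Hence, for even $N\ge2$ and $\varepsilon>0$,
\[
s-m+\varepsilon+c_0^{-N}\varepsilon^{1-N}q(s)^N\ge0\qquad(s\in\R).
\]
To see this, treat the cases $s\ge m-\varepsilon$ and $s<m-\varepsilon$ separately. By (R3),
\begin{equation}\label{eps}
J-m+\varepsilon+c_0^{-N}\varepsilon^{1-N}p^N\in\Sigma,
\end{equation}
and the degree of this polynomial does not depend on $\varepsilon$.

\medskip
(i) For $z\in Z$, Proposition \ref{local} gives $p^{N_z}\preceq_{C_zn}(C_zt_z)^n$ for all $n$. Choose $T>0$ with $t_z\preceq T$ and an even $j\ge4C_zT$, and put
\[
\chi_z=2(1-t_z/T)^j\in\Sigma .
\]
As $s(1-s/T)^j\le T/j$ on $[0,T]$, rule (R3) gives $0\preceq C_zt_z\chi_z\preceq1/2$. Multiplying by $\chi_z^n$, we obtain
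\[
p^{N_z}\chi_z^n\preceq_{Cn}2^{-n}.
\]

Since $\chi_z(z)=2$, finitely many sets $\{\chi_{z_i}>3/2\}$, $1\le i\le M$, cover $Z$. Let $N=\max N_{z_i}$. Using $p^2\preceq C$, we get $p^N\chi_{z_i}^n\preceq_{Cn}C2^{-n}$ for all $i$ and $n$.

Fix $l\ge1$ with $(3/2)^l>M$. By Lemma \ref{pos}, $M^{-1}\sum_i\chi_{z_i}^l\succeq1$. For even $n$ we have $s^n-1\ge n(s-1)$ on $\R$, so (R3) gives
\[
1\preceq_{Cn}\frac1M\sum_i\chi_{z_i}^{ln}.
\]
Multiplication by $p^N$ yields $p^N\preceq_{Cn}C2^{-n}$. Insert this in \eqref{eps} with $\varepsilon=2^{-n/N}$. The result is
\[
m-C2^{-n/N}\preceq_{Cn}J\qquad\text{for all even }n .
\]
As $m_k$ is non-decreasing and $m_4\ge0$, this proves (i).

\medskip
(ii) By compactness, $Z$ consists of the orbits of finitely many points $z_1,\dots,z_M$. Put $d_i=d_{z_i}$ and $d=d_1\cdots d_M$. Proposition \ref{local} applies to $d_i$ at $z_i$. Since $d_i\preceq C$, there is a common even $N$ with $d_i^N\preceq Ct_{z_i}^{N+1}$ for all $i$. Lemma \ref{orb}(a) gives $d_i^N\preceq Cd_i^{N+1}$, and multiplying over $i$ gives $d^N\preceq C_0d^{N+1}$.

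On $Z$ we have $d=0$, so $C_0d\preceq1/2$ by Lemma \ref{pos}. Hence $d^N\preceq d^N/2$, that is, $d^N\preceq0$.

Now $p$ is divisible by $J-J(z_i)$ in $\mathcal T$, so Lemma \ref{orb}(b) gives $p^2\preceq Cd_i$ for each $i$. Therefore $p^{2MN}\preceq Cd^N\preceq0$. By \eqref{eps} with exponent $2MN$, there is a single $k$ such that $m-\varepsilon\preceq_kJ$ for all $\varepsilon>0$.

\medskip
(iii) Let $z\in Z$ be a minimizer. Evaluating Lemma \ref{orb}(c) on $Z$ shows that the orbit of $z$ is open in $Z$. So the minimizers form finitely many distinct orbits, say those of $z_1,\dots,z_M$, and the rest of $Z$ is compact. Put $g=J-m$, $d_i=d_{z_i}$ and $d=d_1\cdots d_M$. By Lemma \ref{orb}(c),
\begin{equation}\label{idem}
d\preceq C_0d^2 .
\end{equation}

We next show that
\begin{equation}\label{gd}
\pm g\preceq C_1d .
\end{equation}
By (R1), the set $I_i=\{f\in\mathcal T:\pm f\preceq Cd_i\text{ for some }C\}$ is an ideal of $\mathcal T$. For $i\ne j$, let $f=d_i/d_i(z_j)\in I_i$. By \eqref{lip}, $(1-f)^2\preceq Ct_{z_j}$, so $(1-f)^2\in I_j$ by Lemma \ref{orb}(a). Thus
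\[
1=f(2-f)+(1-f)^2\in I_i+I_j .
\]
The ideals are pairwise comaximal, so their intersection equals their product. By Lemma \ref{orb}(b), $g$ lies in the intersection. Now (R1) gives \eqref{gd}.

For small $\mu>0$, the polynomial $g+\mu-2\mu C_0d$ is positive on $Z$. Indeed, it equals $\mu$ on the minimizing orbits, and $g$ is bounded away from zero on the rest of $Z$. By Lemma \ref{pos} it is $\succeq0$. Multiplying by $d$ and using \eqref{idem}, we get
\[
gd\succeq\mu d .
\]

Choose $T>0$ with $d\preceq T$ and put $\vartheta=1-d/T$. Then $0\preceq\vartheta\preceq1$, and for every $j\ge1$,
\[
g=g\vartheta^j+\frac{gd}T\sum_{i=0}^{j-1}\vartheta^i\succeq\Big(\frac{\mu j}T-C_1\Big)d\,\vartheta^j .
\]
Taking $j\ge C_1T/\mu$ gives $J-m\succeq0$. So, for some $k$, there is $v^*\in A_k^*$ with $J^*(v^*)=m$.

\medskip
(iv) The proof of (iii) used only Section 3, so it is valid in the reduced case. With $m=\min_UJ$, it gives
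\[
J-m=\|P\|^2+(m-J)\|Q\|^2,
\]
which is \eqref{bog}.
\end{proof}

\subsection{The global and the local extremal contexts}

The two localizers of Lemma \ref{loc} give the principles announced in the introduction.

\begin{cor}\label{cor}
Let $J$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(a)] Let $b=c-J$ with $c\ge\min_UJ$, for instance $c=J(0)$. Then $m_k\to\min_UJ$ exponentially fast. If only finitely many critical orbits have energy at most $c$, then $m_k=\min_UJ$ for large $k$. This is the case if the global minimizers form finitely many orbits and $c$ is close enough to $\min_UJ$. If the global minimizers are non-degenerate, then for every $c\ge\min_UJ$ and all large $k$,
\begin{equation}\label{minmax}
\min_{u\in U}J(u)=\max_{v^*\in A_k^*}J^*(v^*).
\end{equation}
\item[(b)] Let $z$ be a local minimizer of $J$ in $U$, and let $b=r-d_z$ with $r>0$ small. Then $m_k\to J(z)$ exponentially fast. If $z$ is strict up to phase, then $m_k=J(z)$ for large $k$. If $z$ is non-degenerate, then $J(z)=\max_{A_k^*}J^*$ for large $k$.
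\end{itemize}
\end{cor}

\begin{proof}
In (a), $Z$ contains the global minimizers, so $m=\min_UJ$. By Proposition \ref{local}, $Z$ is open in the critical set. Its orbits are therefore isolated if they are finite in number. Moreover, there are only finitely many critical values below any level. So $Z$ is the set of global minimizers when $c$ is close to $m$.

In (b), $m=J(z)$ for small $r$. The orbit of $z$ is isolated in the strict case by Proposition \ref{local}, and in the non-degenerate case by Lemma \ref{orb}(c). In these cases it equals $Z$ for small $r$.

All the claims now follow from Theorem \ref{main}.
\end{proof}

\section{A result for generic applied fields}

We show here that non-degeneracy can be achieved by perturbing the applied field alone. The scheme is the usual transversality argument; compare Uhlenbeck \cite{Uh}. The obstacle is that $\B_0$ does not appear in the equation for $\phi$, and the next lemma removes it.

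Let $X$ be either $C^1(\overline{\Omega_1};\R^3)$ or its subspace of divergence-free fields. Call $\B_0\in X$ \emph{rough} if there is no ball in $\Omega$ on which $\curl\B_0$ is Lipschitz.

Rough fields are residual in $X$. Indeed, the fields whose curl has Lipschitz constant at most $n$ on a given ball form a closed set. This set lies in a proper subspace of $X$, as the fields $(0,0,f(x_1))$ with $f\in C^1$ show. So it has empty interior, and it suffices to consider countably many balls and integers $n$.

\begin{lem}\label{rough}
Let $\B_0$ be rough, and let $u=(\phi,\A)$ be a critical point with $\phi\not\equiv0$. If $(\eta,0)\in\ker J''(u)$, then $\eta\in i\R\phi$.
\end{lem}

\begin{proof}
We first remove the gauge constraint on the test functions. For $\chi\in W^{2,2}(\Omega_1)$, the identity $\delta J(\phi,\A)[(i\rho\chi\phi,\nabla\chi)]=0$ holds at every configuration. By \eqref{hodge}, $u$ is therefore critical for all variations in $W^{1,2}\times W^{1,2}$. Differentiating the identity shows that the gauge directions lie in the kernel of the second variation on this larger space. By \eqref{hodge} again, so does $(\eta,0)$. Thus, in $\Omega$,
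\begin{align}
\gamma(\nabla-i\rho\A)^2\phi&=2\alpha(|\phi|^2-\beta)\phi,\label{e1}\\
-\Delta\A&=\curl\B_0+4\pi\gamma\rho\big(\im(\bar\phi\nabla\phi)-\rho|\phi|^2\A\big),\label{e2}\\
\gamma(\nabla-i\rho\A)^2\eta&=2\alpha(|\phi|^2-\beta)\eta+4\alpha\re(\bar\phi\eta)\phi,\label{e3}\\
2\rho\re(\bar\phi\eta)\A&=\im(\bar\eta\nabla\phi+\bar\phi\nabla\eta).\label{e4}
\end{align}
As $\operatorname{div}\A=0$, interior elliptic estimates place $\phi,\A,\eta$ in $W^{2,3/2}_{loc}$, then in $W^{2,q}_{loc}$ for $q<3$, and then in $W^{2,q}_{loc}$ for all finite $q$. In particular they are locally $C^{1,1/2}$.

Suppose that $\re(\bar\phi\eta)$ has no zero in some ball. If $\A$ is locally $C^{j,1/2}$ there, Schauder estimates for \eqref{e1} and \eqref{e3} show that $\phi,\eta$ are locally $C^{j+2,1/2}$. Then \eqref{e4} shows that $\A$ is locally $C^{j+1,1/2}$. So $\A$ and $\phi$ are smooth in the ball, and by \eqref{e2} so is $\curl\B_0$. This contradicts roughness. Hence $\re(\bar\phi\eta)\equiv0$.

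On a ball where $\phi$ has no zero, we can thus write $\eta=if\phi$ with $f$ real. Equation \eqref{e4} becomes $|\phi|^2\nabla f=0$, so $f$ equals a constant $f_0$. By \eqref{e1} and \eqref{e3}, the function $\xi=\eta-if_0\phi$ satisfies $|\Delta\xi|\le C(|\xi|+|\nabla\xi|)$ locally in $\Omega$. A $W^{2,2}_{loc}$ function that satisfies such an inequality in a connected open set and vanishes on a ball is zero \cite{Ar}. So $\eta=if_0\phi$.
\end{proof}

\begin{thm}\label{generic}
Fix $\Omega,\Omega_1,\alpha,\beta,\gamma,\rho$ as in Theorem \ref{main}. For a residual set of $\B_0\in X$, all critical points of $J$ are non-degenerate. The set of $\B_0\in X$ for which all global minimizers are non-degenerate is open and dense. For each field in this set, \eqref{bog} holds, and \eqref{minmax} holds for all large $k$.
\end{thm}

\begin{proof}
\emph{Critical points with $\phi\not\equiv0$.} Let $\psi$ range over a countable dense subset of $L^2(\Omega;\mathbb C)$, and put
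\[
U_\psi=\Big\{u\in U:\im\int_\Omega\bar\psi\phi\,dx=0\Big\},\qquad S_\psi=\Big\{u\in U_\psi:\re\int_\Omega\bar\psi\phi\,dx>0\Big\}.
\]
Every orbit with $\phi\not\equiv0$ meets some $S_\psi$. For $u\in S_\psi$ we have $U=U_\psi\oplus\R(i\phi,0)$.

Let $F:S_\psi\times X\to U_\psi$ be the gradient of $J|_{U_\psi}$. By phase invariance, its zeros are the critical points of $J$ in $S_\psi$. At a zero, $D_uF$ is a self-adjoint Fredholm operator with kernel $U_\psi\cap\ker J''(u)$. In particular, $DF$ has closed range.

A vector $(\eta,\mathbf a)$ orthogonal to this range lies in $U_\psi\cap\ker J''(u)$ and satisfies $\int_{\Omega_1}\curl\mathbf a\cdot\B\,dx=0$ for all $\B\in X$. Taking for $\B$ the curls of smooth approximations of $\mathbf a$, we get $\mathbf a=0$. If $\B_0$ is rough, Lemma \ref{rough} then gives $\eta=0$. So $DF$ is onto at every zero with $\B_0$ rough.

The zeros at which $DF$ is onto form a smooth separable Banach manifold. Its projection to $X$ is Fredholm of index zero, and is regular exactly where $D_uF$ is invertible. By Smale's theorem \cite{Sa}, the regular values of such a map are residual. If $\B_0$ is rough and is a regular value for every $\psi$, all critical points with $\phi\not\equiv0$ are non-degenerate.

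\emph{The normal state.} There is exactly one critical point $(0,\A)$, and $\A$ depends linearly and continuously on $\B_0$. The second variation there is
\[
\gamma\|(\nabla-i\rho\A)\eta\|_2^2-2\alpha\beta\|\eta\|_2^2+\frac1{4\pi}\|\curl\mathbf a\|_2^2 .
\]
We claim that it is positive for $\B_0=(0,0,\lambda)$ with $\lambda$ large; for such a field $\curl\A=\B_0$. Otherwise, along a sequence $\lambda\to\infty$, there are $\eta_\lambda$ with $\|\eta_\lambda\|_2=1$ and $\|(\nabla-i\rho\A)\eta_\lambda\|_2\le C$. For $\chi\in C_c^\infty(\Omega)$, the lowest Landau level bound gives
\[
\rho\lambda\|\chi\eta_\lambda\|_2^2\le\|(\nabla-i\rho\A)(\chi\eta_\lambda)\|_2^2\le C_\chi .
\]
So $\eta_\lambda\to0$ in $L^2_{loc}$. But $|\eta_\lambda|$ is bounded in $W^{1,2}(\Omega)$ by the diamagnetic inequality, and is therefore precompact in $L^2(\Omega)$. This contradiction proves the claim.

Along the segment joining any field to such a constant field, the Hessian at the normal state is the identity plus a compact operator depending polynomially on the parameter. It is invertible at one end. By the analytic Fredholm theorem, it is invertible at all but finitely many points of the segment. So the normal state is non-degenerate for an open dense set of fields. This completes the first assertion, and density in the second follows.

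\emph{Openness.} Let the minimizers for $\B_0$ be non-degenerate, let $\B_n\to\B_0$, and let $u_n$ be minimizers for $\B_n$. Then $(u_n)$ is a minimizing sequence for $\B_0$, so a subsequence converges in norm to a minimizer $u=(\phi,\A)$. The Hessians converge in norm. Hence, for large $n$, the kernel at $u_n$ has dimension at most that of the kernel at $u$. If $\phi\equiv0$, this dimension is $0$. If $\phi\not\equiv0$, it is $1$, and $\phi_n\not\equiv0$. In both cases $u_n$ is non-degenerate, which proves openness.

The last assertion follows from Theorem \ref{main}(iv) and Corollary \ref{cor}(a).
\end{proof}

\section{The inf-sup principle without a second order hypothesis}\label{infsup}

For comparison with \cite[Theorem 4.1]{Bo}, we check that its inf-sup formula holds at every local minimizer. The argument is an elementary instance of Toland's method \cite{To} and does not use the preceding theorems.

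Let $z=(\phi_0,\A_0)$ be a local minimizer in $U$. Let $L$ be the operator in $L^2(\Omega;\mathbb C)$ associated with the form $\gamma\|(\nabla-i\rho\A_0)\phi\|_2^2+K\|\phi\|_2^2$. With the usual real $L^2$ product, the dual functional of \cite{Bo} is
\[
\tilde J^*(v_1^*,v_0^*)=-\frac12\langle v_1^*,L^{-1}v_1^*\rangle+\int_\Omega\Big(\frac{|v_1^*|^2}{2(K-2v_0^*)}-\frac{(v_0^*)^2}{2\alpha}-\beta v_0^*\Big)dx+\frac{\|\curl\A_0-\B_0\|_2^2}{8\pi}.
\]
Put $E=\{v_0^*\in C(\overline\Omega):v_0^*<K/4\}$, $\hat v_0^*=\alpha(|\phi_0|^2-\beta)$ and $\hat v_1^*=L\phi_0=(K-2\hat v_0^*)\phi_0$. The sign of $\hat v_1^*$ is immaterial.

\begin{prop}
If $K\ge8\alpha\beta$, there is $r_1>0$ such that
\[
J(z)=\min_{\|v_1^*-\hat v_1^*\|_2<r_1}\ \sup_{v_0^*\in E}\tilde J^*(v_1^*,v_0^*)=\tilde J^*(\hat v_1^*,\hat v_0^*).
\]
\end{prop}

\begin{proof}
By dominated convergence, the supremum does not change if we also admit bounded measurable $v_0^*\le0$. The maximum principle gives $|\phi_0|^2\le\beta$. Expanding in $v_0^*-\hat v_0^*$, we find
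\[
\tilde J^*(\hat v_1^*,v_0^*)=J(z)+\int_\Omega(v_0^*-\hat v_0^*)^2\Big(\frac{2|\phi_0|^2}{K-2v_0^*}-\frac1{2\alpha}\Big)dx\le J(z),
\]
with equality at $\hat v_0^*$.

For any $v_1^*$, put $\phi=L^{-1}v_1^*$, $\tilde\phi=\phi\min(1,\sqrt\beta/|\phi|)$ and $v_0^*=\alpha(|\tilde\phi|^2-\beta)$. We have
\[
\frac{|v_1^*|^2}{2(K-2v_0^*)}\ge\re(\bar\phi v_1^*)-\frac{K-2v_0^*}2|\phi|^2,\qquad|(\nabla-i\rho\A_0)\tilde\phi|\le|(\nabla-i\rho\A_0)\phi| .
\]
Hence $\tilde J^*(v_1^*,v_0^*)\ge J(\tilde\phi,\A_0)$. As $v_1^*\to\hat v_1^*$ in $L^2$, we have $\phi\to\phi_0$ in $W^{1,2}$. The same holds for $\tilde\phi$, because $\tilde\phi\to\phi_0$ in $L^2$ and $\|\nabla\tilde\phi\|_2\le\|\nabla\phi\|_2$. So $J(\tilde\phi,\A_0)\ge J(z)$ for $v_1^*$ near $\hat v_1^*$.
\end{proof}

\section{A remark on a plate model}

The argument for Theorem \ref{main}(i)--(iii) applies to any functional
\[
J(u)=\tfrac12\|\Lambda_0+\Lambda_1u+\Lambda_2(u\otimes u)\|^2-\langle f,u\rangle
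\]
on a separable Hilbert space for which $\Lambda_2$ and $I-\Lambda_1^*\Lambda_1$ are compact. One takes the trivial group action, $d_z=t_z$ and $b=R^2-\|u\|^2$. Non-degeneracy then means that $J''$ is invertible, and the bound in (i) holds for large $k$. The load $f$ only adds a constant vector to $W'$ in \eqref{W}.

This includes the clamped plate studied in \cite{Bo}, for which $\Omega\subset\R^2$ and $U=W_0^{1,2}(\Omega;\R^2)\times W_0^{2,2}(\Omega)$. By Korn's inequality, $\|\Lambda_1u\|$ may be taken as the norm of $U$. The quadratic part $\frac12w_{,\alpha}w_{,\beta}$ of the membrane strain defines a compact $\Lambda_2$, by the proof of Lemma \ref{mult} in two dimensions. If the ball of radius $R$ contains a global minimizer, conclusions (i)--(iii) therefore hold with $m=\min_UJ$. No sign condition on the membrane force tensor is needed.

\end{document}
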